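# The Uplink Cost of Truthfulness in Differentially Private Energy Sharing with Posted Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy sharing lets owners of distributed energy resources trade with one another. Over-the-air (OTA) aggregation promises to price these trades privately, in a number of channel uses that hardly grows with the market. That promise assumes that prosumers transmit what they are told to. We determine what remains of it when they transmit whatever pays best. Consider $I$ prosumers, an $N$-antenna base station with known Rayleigh fading, $T$ uplink slots on average, and mechanisms that post tariffs before delivery. Suppose that the base station's whole view must be $(\epsilon,\delta)$-differentially private, with probability taken over the fading too, and that following the protocol must be a possibly weak equilibrium. Then the least worst-case mean-square error of the trades is

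$$\frac1{INT}+\frac1{I^2\epsilon^2}$$

up to powers of $\log I$. This holds for bounded, bi-Lipschitz demand, $2\le N\le I/\mathrm{polylog}\,I$, $T\ge\mathrm{polylog}\,I$, $I^{-1/2}\le\epsilon\le1$, polynomially small $\delta\le I^{-2}$, and average SNR between $1$ and any fixed power of $I$. The converse allows interaction, coding and nonlinear tariffs. The matching mechanism uses no keys and computes each prosumer's price with that prosumer's channel nulled. Up to logarithms, the accuracy that obedient prosumers reach in polylogarithmically many slots therefore costs strategic prosumers $I\epsilon^2/N$ slots.

## I. Introduction

Rooftop generation, batteries and electric vehicles have turned many households into *prosumers*, who both buy and sell electricity. An energy sharing platform coordinates them through a price at which their net demands add up to zero. Only a sum is needed, so the task suits over-the-air (OTA) computation, in which simultaneous transmissions are added by the wireless channel.

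Gu, Weng and Chen [1] developed this idea for a multi-antenna base station. They showed that the array can recover individual bids. They then protected the bids by differential privacy (DP) and bounded the resulting price error.

Their analysis treats the transmitted bid as binding. However, a platform that does not learn a bid cannot hold its sender to it. A prosumer who controls its radio can signal low demand, depress the price, and then buy what it really wants. We ask how accurate a private OTA market can be once such behavior must be unprofitable.

### A. Related Work

*1) Energy Sharing Mechanism Design:* The game in [1] comes from [2]. Individual gains from manipulating prices vanish in large markets [3]. They can be removed altogether by computing each agent's price from the other agents' reports [4], [5]. Recent work disciplines reports through penalties in two-stage markets [6] or through certified tallies [7]. These approaches rely on *individual reports or independently verified information*, which a private OTA uplink does not supply.

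*2) Communication in Distributed Systems:* Fadel and Segal [8] introduced the communication cost of incentives, and exponential separations are known in digital models [9], [10]. In wireless learning, superposition amplifies privacy [11], while receive arrays weaken that effect [12]. Artificial noise can be aimed away from the desired sum [13]. The first group of works has *no shared analog channel*, and the second has *obedient transmitters*.

*3) Privacy Protection:* DP yields approximate truthfulness [14], including for dual prices [15] and distributed aggregative optimization [16]. Exact truthfulness is possible when a trusted curator receives every report [17]. To our knowledge, *the tradeoff among exact truthfulness, privacy and uplink resources has not been determined*.

### B. Contributions and Organization

The contributions are twofold. Both concern tariffs that are fixed before delivery.

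1) *Limits of Mechanism and Communication Co-Design:* A truthful mechanism that offers everyone the same tariff has error bounded away from zero, however large the market (Theorem 1). With individual tariffs, every truthful private mechanism has error at least $1/(INT)+1/(I\epsilon)^2$, up to a factor logarithmic in $I$ and the SNR (Theorem 2).

2) *A Matching Equilibrium-Seeking Algorithm:* In the parameter range stated in the abstract, individual linear prices attain this bound up to logarithms (Theorem 3). Two antennas and 0 dB average SNR suffice. No signal of any power lets a prosumer move its own price.

The converse starts from the standard monotonicity consequence of truthfulness [18]. The algorithm borrows leave-one-out pricing [4], [5], multipole expansions [19], tree aggregation [20] and the noise-steering idea of [13].

Section II describes the game. Section III gives the communication model and the lower bounds. Section IV presents the algorithm, Section V treats two special cases, and Section VI concludes. Proofs are in the appendices.

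## II. Energy Sharing Game

Prosumer $i\in\{1,\dots,I\}$ has production cost $f_i$ and consumption utility $u_i$. For market sensitivity $a$, define its *type* $v_i$ and its *response* to a price $\lambda$ by

$$v_i(q)=\max_{d-p=q}\{u_i(d)-f_i(p)\}-\frac{q^2}{2a(I-1)},\qquad q_i(\lambda)=\arg\max_q\{v_i(q)-\lambda q\}.$$

The generalized Nash equilibrium price of the sharing game is the zero of

$$D(\lambda)=\sum_iq_i(\lambda),$$

and the equilibrium trades are the responses to that price [1], [2]. We regard the quadratic term as a fixed surcharge, so a prosumer's payoff is $v_i(q)$ minus its bill. Omitting the term gives the competitive equilibrium and changes nothing below.

**Assumption 1.** Prices are normalized to $[-1,1]$. For fixed constants $0<g\le1\le\Gamma$ and $L\ge2$, the admissible types are all those whose response is unique and satisfies $|q(\lambda)|\le L$ and

$$g(\lambda'-\lambda)\le q(\lambda)-q(\lambda')\le\Gamma(\lambda'-\lambda),\qquad -1\le\lambda\le\lambda'\le1 .$$

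Such bounds follow from the curvature and bounded-bid assumptions of [1]. Let $\lambda^\star$ minimize $|D|$ on $[-1,1]$, and put $q_i^\star=q_i(\lambda^\star)$. This is the equilibrium whenever its price lies in the permitted range.

The lower bounds use only the quadratic types

$$v_i(q)=\theta_iq-q^2/2,\qquad\theta_i\in[-1,1].\tag{1}$$

For these, $\lambda^\star=\bar\theta:=I^{-1}\sum_i\theta_i$ and $q_i^\star=\theta_i-\bar\theta$.

## III. Communication-Aware Implementation

### A. Uplink Transmission and Tariffs

In slot $t$ the base station receives

$$\mathbf y_t=\sum_i\mathbf h_ix_{i,t}+\mathbf z_t\in\mathbb C^N .$$

The channels $\mathbf h_i$ and noises $\mathbf z_t$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors, independent of the types. The matrix $\mathbf H=[\mathbf h_1,\dots,\mathbf h_I]$ stays fixed and is known to everyone. The downlink is error-free and unlimited.

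A *mechanism* prescribes randomized, possibly adaptive, behavior for the platform and the prosumers. The platform stops after $\tau$ slots. Its *view* $Y$ consists of $\mathbf H$, its own coins and $\mathbf y_1,\dots,\mathbf y_\tau$. The mechanism has *resources* $(T,P)$, where $T\ge1$, if for every type profile and every $i$,

$$\mathbb E\tau\le T,\qquad\mathbb E\sum_{t\le\tau}|x_{i,t}|^2\le PT .$$

Thus $P$ is the average SNR. Probabilities and expectations include the fading unless stated otherwise.

As a function of $Y$, the platform posts to each prosumer a *tariff*. This is a nonempty compact menu of quantity–bill pairs in $[-L,L]\times\mathbb R$. It can express linear prices, fees, penalties or a mandatory quantity. The prosumer selects its best pair, breaking ties toward the larger quantity, and we call that quantity $q_i$. Its meter applies the tariff, and the selection is not part of $Y$. Payoffs are assumed integrable.

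### B. Privacy, Truthfulness and Accuracy

**Definition 1.** A mechanism is *$(\epsilon,\delta)$-private* if, for all profiles $v,v'$ that differ in one type and all measurable $\mathcal O$,

$$\Pr_v(Y\in\mathcal O)\le e^\epsilon\Pr_{v'}(Y\in\mathcal O)+\delta .$$

**Definition 2.** A mechanism is *truthful* if, for every profile and almost every $\mathbf H$, no prosumer can raise its expected payoff by changing its transmissions while the others follow the protocol.

The *error* of a mechanism is

$$\mathcal E=\sup_v\frac1I\sum_i\mathbb E(q_i-q_i^\star)^2 .$$

For linear tariffs with prices in $[-1,1]$, this equals the mean-square price error up to constants. Logarithms are natural unless a base is shown. The positive constants $c,C$ may change from line to line.

### C. Potential Manipulation by Prosumers

Run the iteration of [1] on the types (1), and let prosumer $i$ lower each transmitted bid by a small amount $\Delta$. The limiting mean price falls by $\Delta/I$. If the prosumer then trades according to its true type, it gains

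$$q_i^\star\Delta/I+\Delta^2/(2I^2).$$

This gain is small, but every prosumer has a similar one. No redesign of a common tariff removes the problem.

**Theorem 1.** Let $I\ge17L$. Under Assumption 1, every truthful mechanism that posts the same tariff to all prosumers has $\mathcal E\ge1/48$, whatever its resources and privacy level.

The proof is in Appendix A. Individual tariffs can cancel each prosumer's effect on its own terms of trade. Doing so requires a little information about each individual, and that information must cross the uplink.

**Theorem 2.** Suppose Assumption 1 holds. Let $I\ge5$, $N\ge1$, $I^{-1/2}\le\epsilon\le1$ and $\delta\le I^{-2}$. Every truthful $(\epsilon,\delta)$-private mechanism with resources $(T,P)$ satisfies

$$\mathcal E\ge c\left(\frac1{INT\log(I(1+P))}+\frac1{I^2\epsilon^2}\right),\tag{2}$$

where $c$ depends only on $L$. The bound persists if deviations may gain up to $1/(12I)$, and if the parties share arbitrary keys independent of the types.

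The proof is in Appendix B. It uses only Bayesian truthfulness under a uniform prior, and only deviations that imitate another type. Such deviations need no extra power.

## IV. Truthful Equilibrium Seeking with Differential Privacy

We compute prosumer $i$'s price only through combiners that annihilate $\mathbf h_i$. The difficulty is that nulling $\mathbf h_i$ destroys the alignment of the other signals, in a different way for each $i$. Realigning them separately would take $I$ slots. A multipole expansion lets one short transmission serve all prosumers whose channel directions are far from those of the senders.

Fix $\kappa\ge2$ and $\delta=I^{-\kappa}$. Put $\ell=\lceil C_1\log I\rceil$, where $C_1\ge3$ is a large constant depending on $\kappa$. Let $G=4^{k_0}$ be the largest power of four with

$$G\le\min\{T/\ell^4,\ I/(N\ell^{11})\}.\tag{3}$$

Throughout this section, $I$ is large, $N\ge2$ and $G\ge\ell^2$. Write $M_k=I4^{-k}$, so that $M_k\ge N\ell^{11}$ for $k\le k_0$.

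### A. Grouping by Channel Direction

Call the array *large* if $N\ge2\ell$, and then set $m=\ell$. Otherwise call it *small* and set $m=N$. Let $S=[-1,1]^2\subset\mathbb C$.

An antenna $r\le m$ is *valid* for prosumer $j$ if $h_{j,n}/h_{j,r}\in S$ for all $n\le m$. The strongest of the first $m$ antennas is always valid. Independently for each prosumer, the platform draws a uniformly random valid antenna and announces it as that prosumer's *reference*. Write $r'$ for the cyclic successor of $r$ in $\{1,\dots,m\}$.

At level $k\in\{0,\dots,k_0\}$, divide $S$ into $4^k$ equal squares. A *node* $J$ consists of an antenna $r\le m$ and one such square, with center $c_J$ and half-diagonal $\rho_J$. The nodes form $m$ quadtrees. Relative to $J$, every prosumer has coordinates

$$\alpha_j=h_{j,r'}/h_{j,r},\qquad\beta_j=(\alpha_j-c_J)/\rho_J .$$

We write $j\in J$ if $j$ has reference $r$ and $\alpha_j$ lies in the square. In that case $|\beta_j|\le1$.

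A node is *far* from $i$ if $|\beta_i|\ge2$. Descend each tree, stopping at a far node or at a leaf. Let $\mathcal F_i$ be the far nodes reached, and $\mathcal N_i$ the other leaves reached. Together they partition the prosumers. At most nine nodes per level of each tree are not far, so

$$|\mathcal F_i|\le36m(k_0+1),\qquad|\mathcal N_i|\le9m.\tag{4}$$

### B. Bid Encoding and Receive Combining

A *query* at price $\lambda$ gives each node a separate *block* of $\ell$ slots. Put $b_j=q_j(\lambda)$. In the block of a level-$k$ node, each member draws fresh independent noises

$$\xi_j\sim\mathcal N(0,s_k^2),\qquad\zeta_j\sim\mathcal N(0,Ns_k^2),\qquad s_k^2=\frac{\ell^{19}}{M_k\epsilon^2}.$$

It forms $w_j=b_j+\xi_j+\sqrt{-1}\,\zeta_j$ and sends

$$x_{j,t}=A\,w_j\beta_j^{\,t}/h_{j,r},\qquad t=0,\dots,\ell-1,\qquad A^2=G\epsilon^2/\ell^8.\tag{5}$$

Nonmembers are silent. The quadrature noise $\zeta_j$ masks the bids from the array but does not enter the real part of an aligned sum.

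For $J\in\mathcal F_i$, the platform computes

$$D_{i,J}=\operatorname{Re}\sum_{t=0}^{\ell-1}\frac{\alpha_iy_{t,r}-y_{t,r'}}{A\rho_J\beta_i^{\,t+1}}.\tag{6}$$

In the $t$-th summand, $w_j$ has coefficient $(\beta_j/\beta_i)^t-(\beta_j/\beta_i)^{t+1}$. The sum telescopes:

$$D_{i,J}=\operatorname{Re}\sum_{j\in J}\bigl(1-(\beta_j/\beta_i)^\ell\bigr)w_j+\text{thermal noise}.\tag{7}$$

For a large array, let a tilde denote the last $N-m$ coordinates of a vector. For $J\in\mathcal N_i$, define

$$D_{i,J}=\frac1A\operatorname{Re}\Bigl(y_{0,r}-h_{i,r}\frac{\tilde{\mathbf h}_i^{\mathsf H}\tilde{\mathbf y}_0}{\|\tilde{\mathbf h}_i\|^2}\Bigr).\tag{8}$$

For a small array, let $\pi_i$ be the probability, given $\mathbf h_i$, that a fixed other prosumer belongs to a node of $\mathcal N_i$. The estimate of $D(\lambda)$ used for prosumer $i$ is

$$\hat D_i(\lambda)=\begin{cases}\sum_{J\in\mathcal F_i\cup\mathcal N_i}D_{i,J},&\text{large array},\\[2pt](1-\pi_i)^{-1}\sum_{J\in\mathcal F_i}D_{i,J},&\text{small array}.\end{cases}$$

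Adding any multiple of $\mathbf h_i$ to any $\mathbf y_t$ leaves (6) and (8) unchanged. Hence prosumer $i$'s transmissions do not affect $\hat D_i(\lambda)$.

### C. Algorithm Design

A shared price iteration would let a prosumer affect its own price through later queries. We therefore run a separate bisection for each prosumer and merge identical queries. Put

$$W=\ell^{13}\Bigl(\sqrt{\tfrac I{NG}}+\tfrac1\epsilon\Bigr),\qquad\eta=\frac W{gI},\qquad K=\max\{0,\lfloor\log_2(2/\eta)\rfloor\}.$$

**Algorithm 1: Truthful Energy Sharing Bidding**

1. Announce the references and give each prosumer the interval $[-1,1]$.
2. Repeat $K$ times:
   - Run one query at each distinct midpoint of the current intervals.
   - If prosumer $i$ has midpoint $\lambda$, keep the right half of its interval when $\hat D_i(\lambda)>0$, and the left half otherwise.
3. Post to prosumer $i$ the tariff $\{(q,\lambda_iq):|q|\le L\}$, where $\lambda_i$ is the midpoint of its final interval.

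### D. Privacy and Convergence Analysis

Call an event *likely* if, for large $I$, it fails with probability at most $I^Ce^{-c\ell}$ for absolute constants $c,C$. An intersection of polynomially many likely events is likely.

**Lemma 1.** There is a likely event $\mathcal G$, depending only on $\mathbf H$ and the references, on which the following holds for every block. Changing one member's bid by at most $2L$ has the same effect on all received signals as shifting the block's artificial noise by a vector of Mahalanobis norm at most $\epsilon/\ell^2$.

**Lemma 2.** For every fixed profile, price $\lambda$ and prosumer $i$, it is likely that $|\hat D_i(\lambda)-D(\lambda)|\le W$.

**Theorem 3.** Suppose Assumption 1 holds, and fix $\kappa\ge2$. There is a constant $C$, depending only on $g,\Gamma,L,\kappa$, with the following property. Let

$$I\ge C,\quad2\le N\le\frac I{\log^CI},\quad T\ge\log^CI,\quad P\ge1,\quad I^{-1/2}\le\epsilon\le1,\quad\delta=I^{-\kappa}.$$

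Then Algorithm 1 is truthful against deviations of arbitrary power, is $(\epsilon,\delta)$-private, has resources $(T,P)$, and satisfies

$$\mathcal E\le\log^CI\left(\frac1{INT}+\frac1{I^2\epsilon^2}\right).\tag{9}$$

The three proofs are in Appendices C–E. When $P$ is at most a fixed power of $I$, the bounds (2) and (9) agree up to logarithms. Participation is voluntary, since each tariff offers zero trade at zero bill.

## V. Case Study

This section derives two analytical consequences, in the parameter range of Theorem 3.

### A. Quadratic Prosumers

With quadratic costs and utilities, as in the experiments of [1], $D$ is affine. The platform can query only $\lambda=\pm1$ and run each bisection on the interpolated estimates, whose error is again at most $W$.

The bound (9) still holds, with three improvements:

- The number of slots is deterministic.
- Privacy holds conditionally on every realization in $\mathcal G$.
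- Following the protocol is a best response to arbitrary behavior of the others, because all transmissions precede any feedback about the bids.

### B. Comparison of Obedient and Strategic Prosumers

If prosumers are obedient, the platform can use the common estimate $\sum_J\operatorname{Re}y_{0,r}/A$, summed over the $m$ root nodes. Its error consists of the in-phase and thermal noises. By the bounds in Appendix D, it is likely to be at most $\ell^{13}/\epsilon$.

A single bisection, with this value of $W$ and with $G$ of order $\ell^2$, then attains error $\log^CI/(I\epsilon)^2$ in polylogarithmically many slots. The privacy and resource arguments of Appendix E are unchanged. At polynomially bounded SNR, and ignoring logarithms, we obtain the following comparison.

| Prosumers and tariffs | Optimal error | Slots for error $(I\epsilon)^{-2}$ |
|---|---|---|
| Obedient | $(I\epsilon)^{-2}$ | $1$ |
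| Strategic, individual tariffs | $(INT)^{-1}+(I\epsilon)^{-2}$ | $1+I\epsilon^2/N$ |
| Strategic, common tariff | constant | unattainable |

For constant $\epsilon$, full accuracy with strategic prosumers thus takes about as many slots as serving them $N$ at a time. For fixed $N$ and $\epsilon$, truthfulness raises the uplink cost from polylogarithmic to nearly linear in $I$.

## VI. Conclusion

For posted tariffs and the stated parameter range, we have determined up to logarithms how market size, antennas, slots and privacy limit truthful OTA energy sharing. A common tariff fails. Individual tariffs succeed, at an unavoidable additional error of about $1/(INT)$.

The results have several limits. The logarithmic powers are large, so Theorem 3 establishes a scaling law rather than a design for small communities. Its incentives are weak, since a prosumer is indifferent to its own signal, although any equilibrium with self-generated noise requires some indifference. As with the noisy price of [1], the market clears only approximately, and we do not impose budget balance. The converse does not cover sealed radios, or bills revised after delivery using other prosumers' metered flows. Achievability with one antenna, coalitions and falsified channel estimates remain open.

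## Appendix A. Proof of Theorem 1

Use the types (1). Given prosumer $i$'s tariff, let $U_i(s)$ and $Q_i(s)$ be the payoff and quantity that type $s$ would obtain from it. As a maximum of affine functions, $U_i$ is convex, and $Q_i(s)$ is a subgradient at $s$. Thus $Q_i$ is nondecreasing, and $U_i'=Q_i$ almost everywhere.

Type $s$ can transmit as type $s'$ and then choose its own best item. With the other types fixed, truthfulness therefore gives

$$\mathbb E[U_i(s)\mid\theta_i=s]\ge\mathbb E[U_i(s)\mid\theta_i=s'].\tag{A.1}$$

For a common tariff, drop the index and set

$$\bar\lambda=\tfrac12\bigl(U(-1)-U(1)\bigr)=-\tfrac12\int_{-1}^1Q(s)\,ds .$$

Add the instances $(s,s')=(1,-1)$ and $(-1,1)$ of (A.1). The result says that changing one type from $-1$ to $1$ cannot increase $\mathbb E\bar\lambda$.

Give $n=\lfloor I/2\rfloor\ge8L$ prosumers the types $s_k=-1+(2k-1)/n$, for $k=1,\dots,n$. Give all the others type $1$ in profile $+$ and type $-1$ in profile $-$. Changing them one at a time yields $\mathbb E_+\bar\lambda\le\mathbb E_-\bar\lambda$.

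Monotonicity of $Q$ gives

$$\Bigl|\bar\lambda+\frac1n\sum_kQ(s_k)\Bigr|\le\frac{2L}n\le\frac14 .$$

The equilibrium trades of these $n$ prosumers average to $-\bar\theta$. Since $I/n\le3$, Cauchy–Schwarz gives $|\mathbb E\bar\lambda-\bar\theta|\le\frac14+\sqrt{3\mathcal E}$ in both profiles. But $\bar\theta\ge\frac12$ in profile $+$ and $\bar\theta\le-\frac12$ in profile $-$. Hence $\sqrt{3\mathcal E}\ge\frac14$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: The privacy term.** This step is the standard group-privacy argument and does not use truthfulness. Let $k=\lfloor1/\epsilon\rfloor\le I/2$. Compare profile $0$, in which all $\theta_i=0$, with profile $1$, in which the first $k$ types are changed to $1$.

For $i>k$, the target trades are $0$ and $-k/I$, respectively. The event $\mathcal O_i=\{Q_i(0)>-k/(2I)\}$ is determined by $Y$. Applying privacy $k$ times gives $\Pr_0(\mathcal O_i)\le e\Pr_1(\mathcal O_i)+ek\delta$. Therefore

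$$\Pr_0(\mathcal O_i^c)+\Pr_1(\mathcal O_i)\ge\tfrac14 .$$

Each of these events causes an error of at least $k/(2I)$ in its profile. Summing over $i>k$ yields

$$\mathcal E\ge c/(I\epsilon)^2\ge c/I^2.\tag{B.1}$$

**Step 2: A private tariff must also suit the types that were not reported.** From now on, the $\theta_i$ are independent and uniform on $[-1,1]$. Let $\theta'$ be another uniform variable, independent of everything else.

For fixed $s$ and $\theta_{-i}$, the quantity

$$\Bigl(Q_i(s)-s+\frac{s+\sum_{j\ne i}\theta_j}I\Bigr)^2$$

is a function of $Y$ with values in $[0,(L+2)^2]$. When $\theta_i=s$, it equals $(q_i-q_i^\star)^2$. By privacy, its mean under any other $\theta_i$ is at most $e$ times its mean under $\theta_i=s$, plus $(L+2)^2\delta$.

Replacing the fraction by $\bar\theta$ changes the bracket by at most $2/I$. Averaging and using (B.1), we obtain

$$\frac1I\sum_i\mathbb E\bigl(Q_i(\theta')-\theta'+\bar\theta\bigr)^2\le C(\mathcal E+\delta+I^{-2})\le C\mathcal E .$$

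Define

$$\hat\theta=\mathbb E[\bar\theta\mid Y],\qquad e_i(s)=Q_i(s)-s+\hat\theta,$$

$$V=\mathbb E(\bar\theta-\hat\theta)^2,\qquad B=\frac1I\sum_i\mathbb E\,e_i(\theta')^2 .$$

The function $e_i$ is determined by $Y$, so $e_i(\theta')$ is orthogonal to $\bar\theta-\hat\theta$. Hence

$$V+B\le C\mathcal E.\tag{B.2}$$

**Step 3: Truthfulness requires information about individuals.** Average (A.1) over independent uniform $s,s'$ and over $\theta_{-i}$. Allowing the stated slack, this gives

$$\mathbb E[U_i(\theta_i)-U_i(\theta')]\ge-\frac1{12I}.$$

Write $U_i(s)=U_i(0)+s^2/2-\hat\theta s+R_i(s)$, where $R_i(s)=\int_0^se_i$. We have $\mathbb E[\hat\theta\theta']=0$ and

$$\sum_i\mathbb E[\hat\theta\theta_i]=I\,\mathbb E\hat\theta^2=\tfrac13-IV .$$

Summing over $i$ therefore yields

$$\tfrac14-IV\le\sum_i\mathbb E[R_i(\theta_i)-R_i(\theta')].$$

Let $d_i(Y)$ be the total variation distance between the posterior and prior laws of $\theta_i$. Put $\Lambda=\sum_i\mathbb E\,d_i^2$. The oscillation of $R_i$ is at most $\int_{-1}^1|e_i|$, so

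$$\mathbb E[R_i(\theta_i)-R_i(\theta')\mid Y]\le2d_i\,\mathbb E\bigl[|e_i(\theta')|\mid Y\bigr].$$

Cauchy–Schwarz now gives $\frac14-IV\le2\sqrt{\Lambda IB}$. Thus either $V\ge1/(8I)$ or $\Lambda B\ge1/(256I)$. By (B.2),

$$\mathcal E\ge\frac c{I(1+\Lambda)}.\tag{B.3}$$

**Step 4: The uplink limits this information.** The event $\|\mathbf H\|_F^2>NI^2$ has probability at most $1/I$. It contributes at most $1$ to $\Lambda$.

Fix any other $\mathbf H$, and let $\mathsf I$ denote mutual information given this value. Pinsker's inequality and independence of the types give

$$\sum_i\mathbb E[d_i^2\mid\mathbf H]\le\tfrac12\sum_i\mathsf I(\theta_i;Y)\le\tfrac12\mathsf I(\theta;Y).$$

Apply the chain rule over slots. For any $\nu>0$, an active slot contributes at most the expectation of

$$\mathrm{KL}\bigl(\mathcal{CN}(\mathbf H\mathbf x_t,\mathbf I)\,\big\|\,\mathcal{CN}(\mathbf 0,(1+\nu)\mathbf I)\bigr)\le N\log(1+\nu)+\frac{NI^2\|\mathbf x_t\|^2}{1+\nu}.$$

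Take $\nu=I^3P$ and average over $\mathbf H$. The resource constraints give

$$\Lambda\le1+\tfrac12NT\bigl(1+\log(1+I^3P)\bigr).$$

Together with (B.1) and (B.3), this proves (2). No step assumes that the parties' coins are independent of one another, so keys are allowed. ∎

## Appendix C. Proof of Lemma 1

**Step 1: Typical channels.** A ratio of independent standard complex Gaussians has density at most $1/\pi$. Hence a given prosumer belongs to a given level-$k$ node with probability at most $(4/\pi)4^{-k}$.

By Chernoff and Gaussian tail bounds, it is likely that

$$|J|\le3M_k\ \text{ for all nodes},\qquad|h_{j,n}|^2\le\ell\ \text{ for all }j,n.\tag{C.1}$$

The reference $r$ of prosumer $j$ satisfies $|h_{j,r}|^2\ge\frac12\max_{n\le m}|h_{j,n}|^2$. For a large array, it is therefore also likely that

$$|h_{j,r}|^2\ge\tfrac12,\qquad\|\tilde{\mathbf h}_j\|^2\ge N/4\qquad\text{for all }j.\tag{C.2}$$

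For both array sizes, these bounds imply $\|\mathbf h_j\|/|h_{j,r}|\le R:=2\sqrt{N\ell}$.

**Step 2: What a block reveals.** Fix a level-$k$ node $J$. Let $\mathcal P$ be the space of functions

$$F(\mathbf h)=\varphi(\beta)+\sum_{n\ne r,r'}\varphi_n(\beta)\frac{h_n}{h_r},$$

where $\varphi$ and the $\varphi_n$ are complex polynomials with $\deg\varphi\le\ell$ and $\deg\varphi_n<\ell$. By (5), every noiseless received coordinate equals $A\sum_{j\in J}w_jF(\mathbf h_j)$ for some $F\in\mathcal P$.

Members have $\beta$ in the square $S_0=S/\sqrt2$. Define

$$Z_F(\beta)=(\operatorname{Im}\varphi(\beta))^2+\sum_n|\varphi_n(\beta)|^2,\qquad\|F\|^2=\max_{S_0}Z_F .$$

This is a norm on $\mathcal P$ modulo the real constants, a real space of dimension at most $2\ell N$.

Markov's inequality states that a real polynomial of degree $d$ that is bounded by $1$ on $[-1,1]$ has derivative bounded by $d^2$ there. Apply it along both axes of $S_0$, and use the Cauchy–Riemann equations. On $S_0$ this gives

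$$|\nabla\operatorname{Re}\varphi|=|\nabla\operatorname{Im}\varphi|\le C\ell^2\|F\|,\qquad|\nabla Z_F|\le C\ell^2\|F\|^2.\tag{C.3}$$

Consequently, on the event of Step 1, all members $i,j$ satisfy

$$|\operatorname{Im}F(\mathbf h_j)|\le(1+R)\|F\|,\qquad|\operatorname{Re}(F(\mathbf h_i)-F(\mathbf h_j))|\le(C\ell^2+2R)\|F\|.\tag{C.4}$$

**Step 3: Quadrature noise enters every statistic other than the sum.** Fix $F$ with $\|F\|=1$. By (C.3), $Z_F\ge\frac12$ on a subset $S_F$ occupying a fraction at least $c\ell^{-4}$ of $S_0$. For one prosumer, consider the following events in turn.

- The event $\log(4m)\le|h_r|^2\le\log(4m)+1$ has probability at least $c/m$.
- Given such an $h_r$, the density of $\alpha$ on $S$ is $\pi^{-1}|h_r|^2e^{-|h_r|^2|\alpha|^2}\ge c/m^2$. Hence $\beta\in S_F$ with probability at least $c\,4^{-k}m^{-2}\ell^{-4}$.
- Given such $h_r$ and $h_{r'}$, the variable $\operatorname{Im}F(\mathbf h)$ is Gaussian, possibly degenerate, with second moment at least $1/(4\ell)$. Its modulus is therefore at least $1/(6\sqrt\ell)$ with probability at least $\frac12$.
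- Under the same conditioning, the probability that some $n\le m$ other than $r,r'$ has $|h_n|>|h_r|$ is at most $me^{-|h_r|^2}\le\frac14$. If there is no such $n$, then $r$ is valid and is drawn as the reference with probability at least $1/m$.

Since $m<2\ell$, it follows that

$$\Pr\Bigl(j\in J,\ |\operatorname{Im}F(\mathbf h_j)|\ge\frac1{6\sqrt\ell}\Bigr)\ge c\,4^{-k}\ell^{-8}.$$

These events are independent over $j$. At least $cM_k/\ell^8$ of them occur, except with probability $e^{-cM_k/\ell^8}\le e^{-cN\ell^3}$.

The unit sphere of $\|\cdot\|$ has a net of mesh $1/(12\sqrt\ell(1+R))$ with at most $e^{CN\ell^2}$ points. Take a union bound over the net, and pass to all $F$ by the first inequality in (C.4). It is then likely that, for every node and every $F\in\mathcal P$,

$$|J|\ge cM_k/\ell^8,\qquad\sum_{j\in J}(\operatorname{Im}F(\mathbf h_j))^2\ge cM_k\ell^{-9}\|F\|^2.\tag{C.5}$$

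Let $\mathcal G$ be the intersection of this event with that of Step 1.

**Step 4: The compensating shift.** Work on $\mathcal G$ and fix $i\in J$. Let $\bar F$ be the average of $F(\mathbf h_j)$ over the members. By (C.4) and (C.5),

$$\bigl(\operatorname{Re}(F(\mathbf h_i)-\bar F)\bigr)^2\le\frac{CN\ell^{13}}{M_k}\sum_{j\in J}(\operatorname{Im}F(\mathbf h_j))^2 .$$

Thus $\operatorname{Re}(F(\mathbf h_i)-\bar F)$ is a well-defined linear functional of the vector $(\operatorname{Im}F(\mathbf h_j))_{j\in J}$, with the indicated norm bound. By Riesz representation, there is $\chi\in\mathbb R^J$ with $\|\chi\|^2\le CN\ell^{13}/M_k$ such that

$$\operatorname{Re}(F(\mathbf h_i)-\bar F)=-\sum_j\chi_j\operatorname{Im}F(\mathbf h_j)\qquad\text{for all }F\in\mathcal P .$$

Applying this to both $F$ and $\sqrt{-1}\,F$ gives

$$F(\mathbf h_i)=\sum_{j\in J}\bigl(|J|^{-1}+\sqrt{-1}\,\chi_j\bigr)F(\mathbf h_j).$$

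Changing $b_i$ by $\Delta$ is therefore equivalent to shifting each $\xi_j$ by $\Delta/|J|$ and each $\zeta_j$ by $\Delta\chi_j$. For $|\Delta|\le2L$, the squared Mahalanobis norm of this shift is

$$\frac{\Delta^2}{|J|s_k^2}+\frac{\Delta^2\|\chi\|^2}{Ns_k^2}\le\frac{CL^2\epsilon^2}{\ell^6}\le\frac{\epsilon^2}{\ell^4}.\qquad∎$$

## Appendix D. Proof of Lemma 2

A centered Gaussian is likely to lie within $\sqrt\ell$ standard deviations of zero. We use this fact together with (C.1) and, for large arrays, (C.2). For every block, it is likely that

$$\Bigl|\sum_{j\in J}\xi_j\Bigr|\le\frac{C\ell^{10}}\epsilon,\qquad|w_j|^2\le C(1+\ell Ns_k^2)\le\frac{C\ell^9}{\epsilon^2}.\tag{D.1}$$

**Step 1: Far nodes.** Here $|\beta_j/\beta_i|\le\frac12$. The truncation term in (7) is therefore at most $2^{-\ell}\sum_j|w_j|\le1/\epsilon$.

Also, $(1+|\alpha_i|)/|\beta_i|\le3$ and $\rho_J^2\ge2/G$. The thermal noise in (6) thus has variance at most $CG/A^2=C\ell^8/\epsilon^2$. Hence it is likely that

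$$\Bigl|D_{i,J}-\sum_{j\in J}b_j\Bigr|\le C\ell^{10}/\epsilon .$$

By (4), the far nodes contribute a total error of at most $C\ell^{12}/\epsilon$.

**Step 2: Remaining leaves, large array.** Up to thermal noise of variance at most $3/A^2$, the estimate (8) equals

$$\operatorname{Re}\sum_{j\in J}(1-\gamma_{ij})w_j,\qquad\gamma_{ij}=\frac{h_{i,r}\,\tilde{\mathbf h}_i^{\mathsf H}\tilde{\mathbf h}_j}{h_{j,r}\|\tilde{\mathbf h}_i\|^2}.$$

Condition on $\mathbf h_i$, the first $m$ coordinates of all channels, the references and the $w_j$. This fixes the membership of $J$. For $j\ne i$, the $\gamma_{ij}$ are then independent centered complex Gaussians. It is likely that the conditioning makes all their variances at most $8\ell/N$.

Since $|J|\le3I/G$, (D.1) bounds the conditional variance of $\sum_{j\in J\setminus\{i\}}\gamma_{ij}w_j$ by

$$C\Bigl(\frac{\ell I}{NG}+\frac{\ell^{21}}{\epsilon^2}\Bigr).$$

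If $i\in J$, then $\gamma_{ii}=1$, and (D.1) bounds that term too. It is therefore likely that the at most $9\ell$ leaves contribute a total error of at most $C\ell^2\sqrt{I/(NG)}+C\ell^{12}/\epsilon$. With Step 1, the total is at most $W$.

**Step 3: Remaining leaves, small array.** For $j\ne i$, let $X_j$ indicate that $j$ belongs to a node of $\mathcal N_i$. Given $\mathbf h_i$, these are independent Bernoulli variables with mean $\pi_i\le12m/G\le\frac12$. Prosumer $i$ itself belongs to no far node. Therefore

$$\sum_{J\in\mathcal F_i}\sum_{j\in J}b_j-(1-\pi_i)\sum_{j\ne i}b_j=-\sum_{j\ne i}b_j(X_j-\pi_i).$$

By Bernstein's inequality, it is likely that the right side has modulus at most $C(\sqrt{\ell I\pi_i}+\ell)$. Since $m=N<2\ell$, this is at most $C\ell^2(\sqrt{I/(NG)}+1)$. Add the error from Step 1, divide by $1-\pi_i$, and include the omitted term $|b_i|\le L$. The total is at most $W$. ∎

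## Appendix E. Proof of Theorem 3

We have $K\le\ell$ and $k_0+1\le\ell$. There are at most $2^K\le2I$ possible query prices, and each is queried at most once. We may therefore draw the artificial and thermal noises for each possible query in advance, and reveal a query's signals only when it is made. This leaves the law of the execution unchanged, even if a prosumer deviates.

**Step 1: Truthfulness.** Fix $\mathbf H$, the references, the thermal noises, and the types and artificial noises of all prosumers other than $i$. By (6) and (8), these determine $\hat D_i(\lambda)$ at every possible query price, whatever $i$ transmits.

Its bisection uses only these values, and each midpoint that it needs is queried. Thus $i$ cannot affect $\lambda_i$. It already chooses optimally at that price, so no deviation is profitable.

**Step 2: Accuracy.** Fix a profile. Let $\mathcal A$ be the event that $\mathcal G$ holds and that the bound of Lemma 2 holds for every prosumer and every possible query price. For $C_1$ large enough,

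$$\Pr(\mathcal A^c)\le\delta':=\delta I^{-3}.$$

For $\lambda>\lambda^\star$ we have $D(\lambda)\le-gI(\lambda-\lambda^\star)$, and symmetrically for $\lambda<\lambda^\star$. On $\mathcal A$, every interval therefore keeps its left endpoint at most $\lambda^\star+\eta$ and its right endpoint at least $\lambda^\star-\eta$. The final half-length is $2^{-K}\le\eta$, so $|\lambda_i-\lambda^\star|\le2\eta$. Hence

$$\mathcal E\le4\Gamma^2\eta^2+4L^2\delta'.$$

By maximality of $G$ in (3),

$$\frac1{NG}\le\frac{4\ell^4}{NT}+\frac{4\ell^{11}}I .$$

Substituting this into the definition of $\eta$ proves (9).

**Step 3: Resources.** An interval being bisected has length at least $2^{2-K}\ge2\eta$. On $\mathcal A$ it meets $[\lambda^\star-\eta,\lambda^\star+\eta]$. Each round then has at most three distinct intervals, so the total number of queries is at most

$$3\ell+2I\,\mathbf 1_{\mathcal A^c}.$$

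There are at most $3\ell G$ nodes, each using $\ell$ slots per query. Thus $\mathbb E\tau\le C\ell^3G\le T$.

We have $\mathbb E|w_j|^2\le C\ell^8/\epsilon^2$, and each prosumer belongs to $k_0+1$ nodes. Given $\mathbf H$, the references and the past, one query therefore costs prosumer $j$ an expected energy of at most $C\ell^2G|h_{j,r}|^{-2}$, where $r$ is its reference.

Since $m\ge2$, we have $\Pr(|h_{j,r}|^2\le x)\le4x^2$, and so $\mathbb E|h_{j,r}|^{-3}\le C$. Hölder's inequality gives

$$\mathbb E\bigl[\mathbf 1_{\mathcal A^c}|h_{j,r}|^{-2}\bigr]\le C(\delta')^{1/3}\le C/I .$$

The total expected energy is consequently at most $C\ell^3G\le PT$.

**Step 4: Privacy.** We use the following facts from [21].

- A Gaussian shift of Mahalanobis norm $\mu$ has Rényi divergence $\omega\mu^2/2$ at each order $\omega>1$.
- Rényi bounds survive post-processing and add under adaptive composition.
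- A bound $\omega\varrho$ at all orders implies $(\varrho+2\sqrt{\varrho\log(1/\delta_0)},\delta_0)$-privacy for every $\delta_0\in(0,1)$.

For the analysis only, let $Y^\circ$ be the view of a version that aborts before any round requiring more than three queries. Fix $\mathbf H$ and references in $\mathcal G$, and two profiles $v,v'$ that differ at prosumer $i$.

Given the past, a block not containing $i$ has the same law under both profiles. At most $3\ell^2$ executed blocks contain $i$. Lemma 1 and composition therefore give $\varrho\le3\epsilon^2/(2\ell^2)$. Since $\log(2/\delta)\le\ell$, the view $Y^\circ$ is $(\epsilon,\delta/2)$-private conditionally on this realization, for large $I$.

Under either profile, $\mathcal G$ holds and $Y=Y^\circ$, except with probability at most $\delta'$. The law of $\mathbf H$ and the references does not depend on the profile. Hence

$$\begin{aligned}\Pr_v(Y\in\mathcal O)&\le\Pr_v(Y^\circ\in\mathcal O,\ \mathcal G)+\delta'\\&\le e^\epsilon\Pr_{v'}(Y^\circ\in\mathcal O,\ \mathcal G)+\delta/2+\delta'\\&\le e^\epsilon\Pr_{v'}(Y\in\mathcal O)+\delta/2+(1+e)\delta'.\end{aligned}$$

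The additive term is at most $\delta$, which completes the proof. ∎
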